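# A Short Proof of the Variance Formulas for Quantum Signal-Processing Phase Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Signal-Processing Phase Estimation (QSPE), due to Dong, Gross and Niu, learns the swap angle $\theta$ and the phase $\varphi$ of a gate from circuits of depth $d$, each run $M$ times. Their main theorem says that for $d\theta\ll1$ the two estimators are unbiased to leading order, with variances close to $1/(8d^2M)$ and $3/(8d^4\theta^2M)$. We give a short proof. The circuit is analyzed by a two-line induction, and the sampling noise by a single Parseval identity. The proof treats the actual estimators on the actual measurement bits, without replacing them by a linear Gaussian model, and it removes the auxiliary restriction $d^3\theta^2\le1$. The same two ingredients give the matching Cramér–Rao bounds.

---

Calibrating a two-qubit gate means measuring a very small unwanted rotation in the presence of much larger phases. Dong, Gross and Niu [1] introduced QSPE for this task. The unknown gate is alternated with a tunable $Z$-rotation, and the data are Fourier transformed in the rotation angle. The swap angle then appears in the moduli of the Fourier coefficients, and the phase in their arguments. The method has since been used for Hamiltonian learning [2].

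The performance guarantee of QSPE is Theorem 2 of [1], and we know of no derivation other than the original one. That derivation solves the circuit in closed form, expands derivatives of Chebyshev polynomials, and bounds a remainder by the Markov brothers' inequality. It then approximates the noise by a Gaussian, adopts Tretter's linear model for modulus and phase [3], and estimates three covariance matrices entry by entry.

This paper shows that neither the closed form nor the covariance matrices are needed. The Fourier coefficients can be bounded directly, one gate at a time. Each estimator is a linear function of the measured bits plus a quadratic remainder, and one identity controls both parts.

## Results

We first recall the model and the estimators of [1], then state the theorem with explicit error terms and compare the two proofs. The complete proof is in Supplementary Notes 2 and 3. Every $O(\cdot)$ hides an absolute constant.

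### Gate model and QSPE estimators

On a two-level invariant subspace, and up to a global phase, the unknown gate is

$$
U=\begin{pmatrix} e^{-i\varphi}\cos\theta & -ie^{i\chi}\sin\theta\\ -ie^{-i\chi}\sin\theta & e^{i\varphi}\cos\theta\end{pmatrix}.
$$

Adding $\pi$ to both $\varphi$ and $\chi$ only changes the sign of $U$, so we take $|\varphi|\le\pi/2$.

The circuit applies $(e^{i\omega Z}U)^d$ to $(|0\rangle+|1\rangle)/\sqrt2$ or to $(|0\rangle+i|1\rangle)/\sqrt2$. Let $p_X(\omega)$ and $p_Y(\omega)$ be the respective probabilities of the outcome $|0\rangle$, and put

$$
h(\omega)=p_X(\omega)-\tfrac12+i\left(p_Y(\omega)-\tfrac12\right).
$$

Let $L=2d-1$ and $\omega_j=j\pi/L$ for $0\le j<L$. Both circuits are run $M$ times at each $\omega_j$, with all shots independent. Replacing probabilities by observed frequencies turns $h(\omega_j)$ into $\hat h_j$. Define

$$
\hat c_k=\frac1L\sum_{j=0}^{L-1}\hat h_j\,e^{-2ik\omega_j},\qquad 
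\Delta_k=\arg\left(\hat c_k\overline{\hat c_{k+1}}\right)\in(-\pi,\pi],
$$

with $\arg0=0$. The QSPE estimators are

$$
\hat\theta=\frac1d\sum_{k=0}^{d-1}|\hat c_k|,\qquad 
\hat\varphi=\frac12\,\frac{\mathbf 1^\top\mathfrak D^{-1}\boldsymbol\Delta}{\mathbf 1^\top\mathfrak D^{-1}\mathbf 1}.
\tag{1}
$$

Here $\boldsymbol\Delta=(\Delta_0,\dots,\Delta_{d-2})^\top$, $\mathbf 1$ is the vector of ones, and $\mathfrak D$ is the tridiagonal matrix of size $d-1$ with $2$ on the diagonal and $-1$ beside it.

### Variance and optimality analysis

Let $\rho=ML\theta^2$, which measures the signal-to-noise ratio of one Fourier coefficient. Set

$$
V_\theta=\frac1{4Md(2d-1)},\qquad 
V_\varphi=\frac3{4Md(2d-1)(d^2-1)\theta^2}.
$$

These are the variances obtained in [1, Supplementary Note 4 B]. Up to a factor $1+O(1/d)$ they equal $1/(8d^2M)$ and $3/(8d^4\theta^2M)$, the forms displayed in [1, Theorem 2].

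**Theorem 1.** *Let $d\ge2$, $0<d\theta\le1/5$ and $\rho\ge1$, and put $\varepsilon=d^2\theta^2+\rho^{-1/2}$. Then*

$$
\mathbb E\hat\theta=\theta\left(1+O(d^2\theta^2+\rho^{-1})\right),\qquad 
\operatorname{Var}\hat\theta=V_\theta\,(1+O(\varepsilon)).
$$

*If $\rho\cos^2\varphi\ge32\log(d^2\rho)$, then also*

$$
\mathbb E\hat\varphi=\varphi+O\!\left(\frac1{d\rho}\right),\qquad 
\operatorname{Var}\hat\varphi=V_\varphi\,(1+O(\varepsilon)).
$$

**Theorem 2.** *As $d\theta\to0$, the Cramér–Rao bounds for $\theta$ and $\varphi$ in this experiment, with all of $\theta,\varphi,\chi$ unknown, are $V_\theta(1+O(d^2\theta^2))$ and $V_\varphi(1+O(d^2\theta^2))$.*

*Relation to the original statement.* Theorem 1 is [1, Theorem 2] with its approximations quantified. In [1], unbiasedness is meant up to higher-order terms. Here both biases are of second order in the small quantities $d\theta$ and $\rho^{-1/2}$. The regime $\rho\gg1$ is the assumption $dM\theta^2\gg1$ made in [1, Supplementary Note 4 B].

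For any given $d$ and $|\varphi|<\pi/2$, the condition in the second half of Theorem 1 only asks that $\rho$ be large. It also records how large. Supplementary Note 5 shows that the formula for $\operatorname{Var}\hat\varphi$ is false if $\rho$ grows much more slowly than $\log d$, and that it fails on the branch cut $|\varphi|=\pi/2$.

### Comparison with prior art

The table shows what replaces each part of the original argument. Numbers in the middle column refer to the Supplementary Information of [1].

| Step | Original proof | This paper |
|---|---|---|
| Fourier coefficients | QSP representation, closed form, Chebyshev expansions, Markov brothers' inequality (results 1, 2, 5–9) | One induction (Lemma 3) |
| Leading variance | Gaussian approximation and entrywise covariance bounds (results 11–14) | One Parseval identity (Lemma 4) |
| Linearizing modulus and phase | Adopted from [3] as a model | Proved (Lemma 5) |

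The original argument bounds its Taylor remainder uniformly in $\omega$ and then passes to Fourier coefficients. This leaves an error $(d\theta)^5$ on coefficients of size $\theta$, which leads to the extra assumptions $d^5\theta^4\ll1$ and $d^3\theta^2\le1$. Working with the coefficients from the start covers the whole regime $d\theta\ll1$.

The ingredients have earlier sources.

- The recursion in Lemma 3 is the Shinnar–Le Roux recursion of magnetic resonance [4], and its first-order term is the small-tip-angle approximation. Equivalently, the circuit is a nonlinear Fourier series whose linearization is an ordinary one [5].
- The parabolic weights in $\hat\varphi$, and their equivalence with Tretter's regression [3], are due to Kay [6].
- The variance bound in Lemma 5 follows the standard proof of the convex Poincaré inequality [7, Chapter 3].
- The leading term of Theorem 2 is the single-tone bound of Rife and Boorstyn [8].
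- Quinn [9] showed that Kay's estimator is inconsistent at a fixed signal-to-noise ratio. Supplementary Note 5 exhibits the same phase-wrapping obstruction in the variance.

The contribution here is the coefficientwise estimate, and the use of one identity for the linear term, the remainder, the tails and the Fisher information.

## Discussion

The leading-order calculation, which is what [1] carries out, needs only Lemmas 3 and 4 and a summation by parts. Lemma 5 turns it into a statement about the nonlinear estimators (1).

As in [1], optimality refers to the variance. The bias of $\hat\theta$ is small relative to $\theta$ whenever $d\theta\ll1\ll\rho$. Theorem 1 makes it small relative to the standard deviation in the narrower window $d\ll\rho\ll d^{-5}\theta^{-4}$. We have not optimized constants, and we do not revisit the results of [1] on quantum Fisher information or hardware noise.

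## Methods

No result of [1] is used. Beyond calculus and linear algebra, Theorem 1 relies only on the two textbook inequalities stated in Supplementary Note 1. Supplementary Notes 4 and 5 are not needed for it.

---

# Supplementary Information

## Supplementary Note 1. Preliminaries

### A. Two inequalities

Let $X_1,\dots,X_n$ be independent random variables with values in $\{0,1\}$.

*Hoeffding's inequality* [7, Theorem 2.8]. For real $a_t$ and $s>0$,

$$
\mathbb P\left(\Big|\sum_ta_t(X_t-\mathbb EX_t)\Big|\ge s\right)\le2\exp\left(-2s^2\Big/\sum_ta_t^2\right).
$$

*The Efron–Stein inequality* [7, Theorem 3.1]. Let $R$ be a real function of the $X_t$, and let $R^{(t)}$ be its value when $X_t$ is replaced by an independent copy. Then

$$
\operatorname{Var}R\le\sum_t\mathbb E\,(R-R^{(t)})_+^2 .
$$

### B. Notation

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms of a vector. For a Laurent polynomial, $\|\cdot\|_{\max}$ is the largest modulus of a coefficient. The standard deviation is denoted by $\operatorname{sd}$, and it obeys the triangle inequality.

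The integers $k$ with $|k|<d$ are distinct modulo $L$, so the vectors $(e^{2ik\omega_j})_j$ are orthogonal. This gives Parseval's identity

$$
\sum_{j=0}^{L-1}\Big|\sum_{|k|<d}b_ke^{2ik\omega_j}\Big|^2=L\sum_{|k|<d}|b_k|^2 .
\tag{2}
$$

Throughout, $d\ge2$ and $0<d\theta\le1/5$.

## Supplementary Note 2. Fourier structure of the periodic circuit

**Lemma 3.** *We have $h(\omega)=\sum_{|k|<d}c_ke^{2ik\omega}$ with*

$$
c_k=ie^{-i\chi}e^{-i(2k+1)\varphi}A_k,
$$

*where $A_k$ is real, depends only on $d$ and $\theta$, and satisfies*

$$
|A_k-\theta\,\mathbb I_{k\ge0}|\le6d^2\theta^3 .
$$

*Proof.* Let $(a,b)$ be the first row of $(e^{i\omega Z}U)^d$. Then $p_X=|a+b|^2/2$ and $p_Y=|a+ib|^2/2$. Since $|a|^2+|b|^2=1$, we get $h=a\bar b$.

Put $\tau=\tan\theta$, $z=e^{2i(\omega-\varphi)}$ and $\gamma=ie^{-i(\varphi+\chi)}$. Then

$$
e^{i\omega Z}U=e^{i(\omega-\varphi)}\cos\theta\begin{pmatrix}1&\bar\gamma\tau\\-\gamma\tau\bar z&\bar z\end{pmatrix}.
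$$

The $n$th power of the last matrix has first row $\big(P_n(\bar z),\,\bar\gamma\tau Q_n(\bar z)\big)$, where $P_0=1$, $Q_0=0$ and

$$
P_{n+1}(x)=P_n(x)-\tau^2xQ_n(x),\qquad Q_{n+1}(x)=P_n(x)+xQ_n(x).
$$

The polynomials $P_d$ and $Q_d$ are real and have degree less than $d$. Therefore

$$
h=\gamma\lambda\,P_d(1/z)\,Q_d(z),\qquad\lambda=\cos^{2d}\theta\,\tan\theta .
$$

This is the claimed expansion, with $A_k$ the coefficient of $z^k$ in $\lambda P_d(1/z)Q_d(z)$.

Let $D_n=1+x+\dots+x^{n-1}$, with $D_0=0$. We claim that for $n\le d$ and $d|\tau|\le1$,

$$
\|P_n-1\|_{\max}\le2n|\tau|^2,\qquad\|Q_n-D_n\|_{\max}\le n^2|\tau|^2 .
$$

Both bounds hold for $n=0$. If they hold for $n$, then $\|Q_n\|_{\max}\le2$, and they follow for $n+1$ from

$$
P_{n+1}-1=(P_n-1)-\tau^2xQ_n,\qquad Q_{n+1}-D_{n+1}=(P_n-1)+x(Q_n-D_n).
$$

Each coefficient of $(P_d(1/z)-1)Q_d(z)$ is a sum of at most $d$ products, each of modulus at most $4d|\tau|^2$. Hence

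$$
\|P_d(1/z)Q_d(z)-D_d(z)\|_{\max}\le5d^2|\tau|^2 .
\tag{3}
$$

Finally, $\theta\le1/10$ gives $\tau\le1.01\,\theta$, and $\theta(1-d\theta^2)\le\lambda\le\theta$. So

$$
|A_k/\theta-\mathbb I_{k\ge0}|\le5d^2\tau^2+d\theta^2\le6d^2\theta^2 .\qquad\blacksquare
$$

Since $6d^2\theta^2<1/4$, we have $A_k\ge\theta/2$ for $k\ge0$, and $|h|\le\sum_k|A_k|\le2d\theta$. Every outcome probability $p$ thus has $|p-\frac12|\le2d\theta$, so

$$
\tfrac14(1-16d^2\theta^2)\le p(1-p)\le\tfrac14 .
\tag{4}
$$

## Supplementary Note 3. The estimators under sampling error

### A. Linear statistics of the noise

Let $X_t$, for $1\le t\le2ML$, be the indicator that shot $t$ returns $|0\rangle$. By Lemma 3 and orthogonality, $\mathbb E\hat c_k=c_k$. The relative errors

$$
u_k=\hat c_k/c_k-1,\qquad0\le k<d,
$$

therefore have mean zero.

**Lemma 4.** *For every $\alpha\in\mathbb C^d$ there are real numbers $a_t$ such that*

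$$
\operatorname{Re}\sum_k\bar\alpha_ku_k=\sum_ta_t(X_t-\mathbb EX_t),\qquad
\sum_ta_t^2=\frac1{ML}\sum_k\frac{|\alpha_k|^2}{A_k^2}\le\frac{4\|\alpha\|^2}\rho .
\tag{5}
$$

*Consequently, for $r>0$,*

$$
\operatorname{Var}\operatorname{Re}\sum_k\bar\alpha_ku_k=\frac{\|\alpha\|^2}{4\rho}\left(1+O(d^2\theta^2)\right),\qquad
\mathbb E|u_k|^2\le\frac2\rho,\qquad
\mathbb P(|u_k|\ge r)\le4e^{-\rho r^2/4}.
\tag{6}
$$

*Proof.* Put $\beta_j=\sum_k(\alpha_k/\bar c_k)e^{2ik\omega_j}$. At the angle $\omega_j$, each of the $M$ shots for $p_X$ has coefficient $\operatorname{Re}\beta_j/(ML)$, and each of the $M$ shots for $p_Y$ has coefficient $\operatorname{Im}\beta_j/(ML)$. The squares add up to $\sum_j|\beta_j|^2/(ML^2)$, and (2) gives (5).

The variance formula follows from independence, (4) and Lemma 3. For the other two bounds, apply (5) to $\operatorname{Re}u_k$ and $\operatorname{Im}u_k$. Each has variance at most $1/\rho$. By Hoeffding's inequality, each has modulus at least $r/\sqrt2$ with probability at most $2e^{-\rho r^2/4}$. $\blacksquare$

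### B. Quadratic remainders

The next lemma shows that a quadratic remainder does not affect the leading variance, however large $d$ is.

**Lemma 5.** *Let $F=\ell+f-g$, where $\ell$ is $\operatorname{Re}$ or $\operatorname{Im}$, and $f,g:\mathbb C\to\mathbb R$ are convex with $0\le f(u),g(u)\le K|u|^2$. For $w\in\mathbb R^d$, the sum $S=\sum_kw_kF(u_k)$ satisfies*

$$
|\mathbb ES|\le\frac{2K\|w\|_1}\rho,\qquad
\operatorname{sd}S=\frac{\|w\|}{2\sqrt\rho}\left(1+O(d^2\theta^2+K\rho^{-1/2})\right).
$$

*Proof.* The bound on the mean follows from (6), as does the standard deviation of the linear part $\sum_kw_k\ell(u_k)$. It remains to show that the rest of $S$ has standard deviation $O(K\|w\|/\rho)$. Separating $f$ from $g$, and positive weights from negative ones, we need only treat $R=\sum_kw_kf(u_k)$ with all $w_k\ge0$.

Let $s_k$ be a subgradient of $f$ at $u_k$, chosen to be $0$ if $u_k=0$. Thus

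$$
f(v)\ge f(u_k)+\operatorname{Re}\big(\bar s_k(v-u_k)\big)\quad\text{for all }v .
$$

Taking $v$ at distance $|u_k|$ from $u_k$ in the direction of $s_k$ shows that $|s_k|\le4K|u_k|$.

Fix the sample, and let $a_t$ be the coefficients in (5) for $\alpha_k=w_ks_k$. By the subgradient inequality, changing shot $t$ lowers $R$ by at most $|a_t|$. The Efron–Stein inequality, (5) and (6) give

$$
\operatorname{Var}R\le\mathbb E\sum_ta_t^2\le\frac4\rho\sum_kw_k^2\,\mathbb E|s_k|^2\le\frac{128K^2\|w\|^2}{\rho^2}.\qquad\blacksquare
$$

### C. Proof of Theorem 1

*The swap angle.* Since $|\hat c_k|=A_k|1+u_k|$,

$$
\hat\theta=\sum_kw_k+\sum_kw_k\big(|1+u_k|-1\big),\qquad w_k=\frac{A_k}d=\frac\theta d\left(1+O(d^2\theta^2)\right).
$$

The function $f(u)=|1+u|-1-\operatorname{Re}u$ is convex and nonnegative. It is at most $|u|^2/2$, because $|1+u|\le(1+|1+u|^2)/2$. Lemma 5 with $g=0$ gives the stated mean, and

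$$
\operatorname{Var}\hat\theta=\frac{\theta^2}{4\rho d}(1+O(\varepsilon))=V_\theta(1+O(\varepsilon)).
$$

*The phase.* The sequence $m_k=(k+1)(d-1-k)/2$ vanishes at $k=-1$ and $k=d-1$ and has second difference $-1$. Hence $\mathfrak D^{-1}\mathbf 1=(m_0,\dots,m_{d-2})^\top$, and

$$
\hat\varphi=\frac{\sum_km_k\Delta_k}{2\sum_km_k},\qquad\sum_km_k=\frac{d(d^2-1)}{12}.
\tag{7}
$$

Fix a smooth, compactly supported function $F:\mathbb C\to\mathbb R$ equal to $\arg(1+u)$ for $|u|\le1/2$. Let $K$ bound the operator norm of its Hessian. The function $F(u)-\operatorname{Im}u$ and its gradient vanish at $0$. So $F$ has the form required by Lemma 5, with $g(u)=K|u|^2/2$ and $f=F-\operatorname{Im}+g$.

Let $G$ be the event that $|u_k|<\frac12\cos\varphi$ for all $k$. By (6) and the hypothesis on $\rho$,

$$
\mathbb P(G^c)\le4d\,e^{-\rho\cos^2\varphi/16}\le4d^{-3}\rho^{-2}.
$$

On $G$ we have $|F(u_k)|\le\arcsin|u_k|<\pi/2-|\varphi|$. Since $c_k\overline{c_{k+1}}$ is a positive multiple of $e^{2i\varphi}$, no phase wraps around, and

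$$
\Delta_k=2\varphi+F(u_k)-F(u_{k+1}).
$$

Sum by parts in (7), using $m_k-m_{k-1}=(d-1-2k)/2$. On $G$ this gives

$$
\hat\varphi-\varphi=S:=\sum_{k=0}^{d-1}w_kF(u_k),\qquad w_k=\frac{3(d-1-2k)}{d(d^2-1)}.
$$

Since $\sum_k(d-1-2k)^2=d(d^2-1)/3$, these weights satisfy

$$
\|w\|^2=\frac3{d(d^2-1)},\qquad\|w\|_1\le\sqrt d\,\|w\|\le\frac2d .
$$

The difference $B=\hat\varphi-\varphi-S$ vanishes on $G$. It is always $O(1)$, because $|\hat\varphi|\le\pi/2$ by (7) and $F$ is bounded. Thus $\mathbb EB^2=O(d^{-3}\rho^{-2})$, so the mean and standard deviation of $B$ are $O(\|w\|/\rho)$. Lemma 5 now gives $\mathbb E\hat\varphi=\varphi+O(1/(d\rho))$ and

$$
\operatorname{Var}\hat\varphi=\frac{\|w\|^2}{4\rho}(1+O(\varepsilon))=V_\varphi(1+O(\varepsilon)).\qquad\blacksquare
$$

## Supplementary Note 4. The matching lower bound

*Proof of Theorem 2.* Let $I$ be the Fisher information matrix for $(\theta,\varphi,\chi)$. In a direction $\xi=(\xi_\theta,\xi_\varphi,\xi_\chi)$, a shot with probability $p$ contributes $(\partial_\xi p)^2/(p(1-p))$ to $\xi^\top I\xi$. By (4), (2) and Lemma 3,

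$$
\begin{aligned}
\xi^\top I\xi&=\left(1+O(d^2\theta^2)\right)4ML\sum_{|k|<d}|\partial_\xi c_k|^2\\
&=\left(1+O(d^2\theta^2)\right)4ML\sum_{|k|<d}\Big[A_k'(\theta)^2\xi_\theta^2+A_k^2\big((2k+1)\xi_\varphi+\xi_\chi\big)^2\Big].
\end{aligned}
$$

The Cramér–Rao bound for a parameter is the corresponding diagonal entry of $I^{-1}$. Its reciprocal is the minimum of $\xi^\top I\xi$ when that coordinate of $\xi$ is fixed to $1$.

For $\theta$, the minimum of the sum is $\sum_kA_k'(\theta)^2$. Write $A_k=\lambda\,(\mathbb I_{k\ge0}+E_k(\tau))$, where $E_k$ is a polynomial. The proof of (3) works for complex $\tau$, so $|E_k(\tau)|\le5d^2|\tau|^2$ on the disc $|\tau|\le1/d$. Cauchy's estimate on the circle of radius $\tau$ about $\tau=\tan\theta$ gives $|E_k'(\tau)|\le20d^2\tau$. Also $0<\lambda\le\theta$ and $\lambda'(\theta)=1+O(d\theta^2)$. Hence

$$
A_k'(\theta)=\mathbb I_{k\ge0}+O(d^2\theta^2),\qquad\sum_kA_k'(\theta)^2=d\left(1+O(d^2\theta^2)\right).
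$$

For $\varphi$, we minimize $\sum_kA_k^2(2k+1+x)^2$ over $x=\xi_\chi$. The minimizer is a weighted mean of the numbers $-(2k+1)$, so $|x|\le2d$. On that range, Lemma 3 shows that the sum equals

$$
\theta^2\sum_{k=0}^{d-1}(2k+1+x)^2+O(d^5\theta^4).
$$

The main term is smallest at $x=-d$, where it equals $\theta^2d(d^2-1)/3$.

Multiplying the two minima by $4ML$ and taking reciprocals gives the theorem. $\blacksquare$

## Supplementary Note 5. Necessity of the signal-to-noise conditions

Fix $d$, $\varphi$, $\chi$ and $\rho\ge1$, and let $M\to\infty$ with $\theta=\sqrt{\rho/(ML)}$. Then $d\theta\to0$. For fixed $\alpha$, the coefficients $a_t$ in (5) tend to zero uniformly in $t$. By (6) and the central limit theorem, the $u_k$ converge jointly in law to independent complex Gaussians with density $(2\rho/\pi)e^{-2\rho|u|^2}$.

The estimator $\hat\varphi$ is a bounded, almost everywhere continuous function of the $u_k$, and $\hat\theta/\theta$ has bounded second moment. The limits of $\operatorname{Var}\hat\varphi$ and $\mathbb E\hat\theta/\theta$ can therefore be computed in this Gaussian model.

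*The bias term $1/\rho$.* The limiting relative bias of $\hat\theta$ is $\mathbb E(|1+u_0|-1-\operatorname{Re}u_0)$. The integrand equals $(\operatorname{Im}u_0)^2/2+O(|u_0|^3)$ near zero and lies between $0$ and $|u_0|^2/2$. By dominated convergence, the relative bias is asymptotic to $1/(8\rho)$ as $\rho\to\infty$.

*The branch cut.* Take $d=2$ and $\varphi=\pi/2$. As $\rho\to\infty$, the estimator $\hat\varphi$ concentrates near $\pi/2$ and $-\pi/2$ with equal probability. Its variance tends to $\pi^2/4$, while $V_\varphi\to0$.

*The logarithm.* Write $\Delta_k=\Delta(u_k,u_{k+1})$, and use Hoeffding's decomposition [10]

$$
\Delta(u,v)=H_1(u)+H_2(v)+H(u,v),
$$

in which $H$ has conditional mean zero given either argument. The variables $H(u_k,u_{k+1})$ are orthogonal to each other and to every function of a single $u_j$. The $d-1$ weights in (7) add up to $1/2$, so

$$
\operatorname{Var}\hat\varphi\ge\frac{\mathbb EH^2}{4d}.
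$$

On the disc $|1+u|\le1$, the Gaussian density is at least $e^{-8\rho}$ times the uniform density. If $u$ and $v$ are independent and uniform on this disc, then $\Delta(u,v)$ is uniform on $(-\pi,\pi]$ given either argument. Under that law $\Delta$ is orthogonal to $H_1+H_2$, so $H$ has mean square at least $\pi^2/3$. Returning to the Gaussian law,

$$
\operatorname{Var}\hat\varphi\ge\frac{\pi^2e^{-16\rho}}{12d},\qquad\text{whereas}\qquad V_\varphi\le\frac1{\rho d^3}.
$$

For $1\le\rho\le\frac1{16}\log d$, the variance exceeds $V_\varphi$ by a factor of at least $d/2$. Thus, for fixed $|\varphi|<\pi/2$, the threshold of order $\log d$ in Theorem 1 is sharp up to its constant.
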